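# Partial DNA Assembly under Logarithmic Loss: Rate-Distortion Bounds for Arbitrary Genomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When shotgun reads do not determine a genome, how many bits are still missing, and how fast does this number fall as reads are added? Shomorony et al. measured the ambiguity by $D_k$, the logarithm of the number of Eulerian cycles in the $k$-mer graph. Their lower bound ignores the number of reads, and their upper bound does not apply when a triple repeat is partly bridged. We show that the curve $k\mapsto D_k$ controls the missing information, measured by logarithmic loss, at every coverage depth.

Consider error-free Poisson reads from a circular genome with known length and a marked origin. Let $p_k$ be the probability that a given window of $k+1$ bases lies in no read. Every assembler misses at least $p_k^4D_k$ bits on average over the genomes with a given $k$-mer composition, and the exponent $4$ is best possible. Conversely, a single polynomial-time assembler, whose output is a distribution on genomes, misses $O(\max_k p_k^{1/25}(D_k+\tau_k))$ bits in expectation on every genome. Here $\tau_k$ accounts for the copy numbers of isolated tandem arrays. For Markov genomes of any order below the read length, the bounds match within absolute constant factors in reads and in distortion, apart from the tandem term and a term for coverage gaps.

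## I. Introduction

Shotgun sequencing produces fragments, called reads, from random positions of a genome. The conditions under which the reads determine the genome are fairly well understood. They must cover it [2], and they must be longer than its interleaved and triple repeats [3]. Sharp thresholds are known for random genomes [4], and nearly matching necessary and sufficient conditions are known in terms of the repeats of a given genome [5].

Many data sets fail these conditions, which led Shomorony, Kamath, Xia, Courtade and Tse [1] to propose a rate-distortion theory of *partial* assembly. The rate is the amount of sequencing, and the distortion is the information still needed to identify the genome. Their basic quantity is $D_k$, the logarithm of the number of sequences that share the genome's $k$-mer composition. Their lower bound for reads of length $L$ is $D_L$, whatever the number $N$ of reads. Their algorithm has a guarantee only when every triple repeat has all or none of its copies bridged. This causes peaks in the required coverage, and they asked whether the peaks are fundamental.

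Later work gave a practical repeat-resolving assembler [6] and an exact graph representation of the genomes consistent with a fixed read set [7]. The capacity of shotgun sequencing is also known when the sequence is a codeword [8]. To our knowledge, none of this work determines how the distortion depends on $N$ for a genome with arbitrary repeats.

In this paper we find that dependence, up to constants and a tandem term. For a genome of length $G$, the number of reads needed to reach distortion $D\ge D_L$ is governed by

$$
\frac NG\;\asymp\;\max_{k<L}\frac{\ln^+ (D_k/D)}{L-k}. \tag{1}
$$

A quarter of the right-hand side is necessary for any assembler that must handle all genomes with the same $k$-mer composition, for the maximizing $k$. Twenty-five times the right-hand side suffices for distortion $O(D)$, in polynomial time, unless isolated tandem arrays dominate. The term $k=0$ is a coverage condition of Lander–Waterman type, and the restriction $D\ge D_L$ is Ukkonen's obstruction. We make no assumption on the copy numbers, nesting or bridging of repeats. The reads need not cover the genome, and both main theorems allow them to have different lengths.

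We measure missing information by logarithmic loss. This is the quantity that motivates the graph metric of [1], but the two are not identical. Section III explains the difference.

The lower bound rests on a coupling of random Eulerian cycles that changes only four transitions. For graphs of degree two, the coupling follows from a recent theorem of Anari [9]. We extend it to all degrees and turn it into an entropy inequality for reads. The algorithm increases its word length in rounds, as in [5], [10], and resolves a double repeat from one bridging read, as in [5]. Its analysis charges each unbridged repeat to $D_k$, through a comparison between empirical entropy and the number of Eulerian cycles that holds for every $k$.

## II. Problem Setting

The genome $\mathbf s$ is a circular string of length $G\ge3$. Its origin carries a marker, $\mathbf s[0]=\#$, and its other letters lie in $\{\mathsf A,\mathsf C,\mathsf G,\mathsf T\}$. Words are strings over these five letters. We write $m(x)$ for the number of positions of $\mathbf s$ at which the word $x$ ends, so the empty word has $m=G$. Logarithms are in base two unless written $\ln$. The symbol $C$ denotes an absolute constant that may change from line to line.

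Reads are error-free and come from one strand. Fix $L\le G$ and rates $\lambda_1,\dots,\lambda_L\ge0$. Independently for each position $t$ and length $\ell$, the multiset $\mathcal R$ of reads receives a $\mathrm{Poisson}(\lambda_\ell)$ number of copies of $\mathbf s[t:t+\ell-1]$. The assembler knows $G$ and the rates, but not the positions of the reads. In the *fixed-length model*, $\lambda_L=N/G$ and the other rates vanish.

### A. Repeats and Bridging

The number of reads that cover a given window of $k\ge1$ letters is Poisson with mean

$$
\mu_k=\sum_\ell\lambda_\ell(\ell-k+1)^+ .
$$

Put $p_k=e^{-\mu_{k+1}}$ for $k\ge0$. A copy of a word is *bridged* if a read covers it and one more letter on each side. Thus $p_k$ is the probability that a given copy of a $(k-1)$-mer is unbridged. It is nondecreasing in $k$ and equals $1$ for $k\ge L$. In the fixed-length model, $p_k=e^{-(N/G)(L-k)}$ for $k\le L$. Taking $\alpha$ times as many reads replaces $p_k$ by $p_k^\alpha$.

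Let $\mathcal A(x)=\{b:m(xb)>0\}$ be the set of letters that follow $x$. The word $x$ is *branching* if $|\mathcal A(x)|\ge2$. It is a *fork* if it is branching and $m(x)=2$.

## III. A Distortion Metric and Its Fundamental Limit

Let $\mathcal C_k(\mathbf s)$ be the multiset of the $G$ $k$-mers of $\mathbf s$, and put

$$
\mathcal T_k(\mathbf s)=\{\mathbf x:\mathcal C_k(\mathbf x)=\mathcal C_k(\mathbf s)\},\qquad D_k=D_k(\mathbf s)=\log|\mathcal T_k(\mathbf s)|.
$$

Then $D_0=2(G-1)$, and $D_k$ is nonincreasing. For $k\ge1$, the $k$-mer graph $B_k(\mathbf s)$ has the $(k-1)$-mers of $\mathbf s$ as nodes. Each $k$-mer $y$ gives an edge of multiplicity $m(y)$ from its prefix to its suffix. The members of $\mathcal T_k(\mathbf s)$ correspond to the Eulerian cycles of this graph, up to permutations of parallel copies. So $D_k$ is the quantity defined in [1].

**Definition 1.** An *assembler* maps $\mathcal R$ to nonnegative weights $Q(\mathbf x\mid\mathcal R)$ on genomes, with sum at most one. Its *distortion* on $\mathbf s$ is

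$$
d(\mathbf s)=\mathbb E\,\log\frac1{Q(\mathbf s\mid\mathcal R)} .
$$

This is the logarithmic loss [11]. Up to rounding, it is the expected length of the Shannon codeword that identifies $\mathbf s$ to someone who holds the reads. An Eulerian assembly graph gives an assembler by taking $Q$ uniform on the genomes that it spells. If $\mathbf s$ is among them, the loss is at most the logarithm of the number of Eulerian cycles.

The metric of [1] differs in that it supplies the true edge multiplicities for free, and these can carry information. For example, the genomes $\#\mathsf A^i\mathsf C\mathsf A^j$ with $i+j=G-2$ and $i,j\ge L$ all have the same read distribution. Yet one graph, with two nodes and two loops, has zero distortion in the sense of [1] for all of them. Definition 1 charges for this information.

No positive lower bound can hold for a single genome, since an assembler may put all its weight on that genome. We therefore average over a composition class.

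**Theorem 1.** *Let $\mathbf s$ be any genome, let $0\le k\le L$, and let $\mathbf S$ be uniform on $\mathcal T_k(\mathbf s)$. Every assembler, even one that is told $\mathcal C_k(\mathbf s)$, satisfies*

$$
\mathbb E\,d(\mathbf S)\;\ge\;H(\mathbf S\mid\mathcal R)\;\ge\;p_k^4\,D_k(\mathbf s).
$$

The exponent cannot be lowered. Suppose the only repeated $(k-1)$-mers are two interleaved double repeats, whose four copies are more than $L$ apart. Then $D_k=1$, and a read that bridges any copy identifies the genome. Hence $H(\mathbf S\mid\mathcal R)=p_k^4$.

The theorem also covers assemblers that output a graph together with its multiplicities and pay $D_1+1$, as in [1], when no Eulerian cycle spells the genome. Mix the corresponding $Q$ equally with the uniform law on $\mathcal T_k(\mathbf s)$. This shows that their average distortion is at least $p_k^4D_k-1$ for every $k\ge1$.

## IV. An Algorithm for Partial Assembly and Its Guarantee

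We describe the assembler as a sequence of questions about the genome. Before each question, it assigns probabilities to the possible answers, using only $\mathcal R$ and the earlier answers. The complete list of answers determines the genome.

We define $Q(\mathbf x\mid\mathcal R)$ as the product of the probabilities of the answers that $\mathbf x$ would give, or zero if some read does not occur in $\mathbf x$. Distinct genomes reach distinct leaves of the question tree, so these weights sum to at most one. The questions serve only to define $Q$, which depends on the reads alone.

**Rounds.** Put $k_0=0$. As long as $\mu_{k_j+1}\ge2$, let $k_{j+1}$ be the largest $k$ with $\mu_k\ge\mu_{k_j+1}-1$. This gives $0=k_0<\dots<k_J\le L$. We have $p_{k_J}>e^{-2}$ and, for $1\le j\le J$,

$$
\mu_{k_j}\ge1,\qquad e^{-\mu_{k_j}}\le e\,p_{k_{j-1}},\qquad p_{k_j}>e\,p_{k_{j-1}}. \tag{2}
$$

**Contexts.** Round $j$ uses words of length $k_j-1$, except that forks found earlier are never lengthened. They are set aside in $F_{j-1}$ and resolved together at the end.

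Formally, let $F_{-1}=\emptyset$. A word is *$j$-terminal* if it has length at least $k_j-1$, or contains $\#$, or contains a word of $F_{j-1}$. For such a word $y$, let $c_j(y)$ be its shortest $j$-terminal suffix. Let $c_j(t)$ be the shortest $j$-terminal word that ends at position $t$ of $\mathbf s$. The words $c_j(t)$ are the *round-$j$ contexts*. Let $F_j$ consist of $F_{j-1}$ and all round-$j$ contexts that are forks. In round $0$ the only context is the empty word, and $F_0=\emptyset$.

A power of two $\hat m\ge1$ is *good* for a word $y$ if $m(y)/2\le\hat m\le2m(y)$, and $\hat m=1$ exactly when $m(y)=1$.

**Algorithm 1.** Let the predictor $P_0$ be uniform on the five letters. Perform Steps 1 and 2 for $j=1,\dots,J$, with $\mu=\mu_{k_j}$. Then perform Steps 3 and 4.

1. *Extensions.* Explore the round-$j$ contexts, starting at $c_j(\#)$ and passing from $x$ to $c_j(xb)$ for each $b\in\mathcal A(x)$. If $x\in F_{j-1}$, then $\mathcal A(x)$ is already known. Otherwise put $P=P_{j-1}(\cdot\mid c_{j-1}(x))$ and find $\mathcal A(x)$ as follows.
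   - Accept every $b$ such that $xb$ appears in a read.
   - If there is none, ask for the alphabetically first letter of $\mathcal A(x)$, with probabilities $P$, and accept it.
   - For each remaining letter $b$, ask whether $b\in\mathcal A(x)$. Give "yes" probability $e^{-\mu}P(b)$.

2. *Copy numbers.* For each branching context $x\notin F_{j-1}$ and each $b\in\mathcal A(x)$, let $Z$ count the occurrences of $xb$ in the reads.
   - Guess $\hat m(xb)=2^i$, where $i\ge0$ is the least integer with $Z/\mu<2^{i+1/2}$.
   - Ask whether the guess is good. Give "no" probability $\frac12e^{-\mu/21}$.
   - If it is not, ask for $i=\lceil\log m(xb)\rceil$, with probabilities $2^{-i-1}$, and set $\hat m(xb)=2^i$.

   All estimates are now good, so they identify the new forks and hence $F_j$. Let $P_j(b\mid x)$ be proportional to $\hat m(xb)$ on $\mathcal A(x)$. At a non-branching context, let $P_j$ give probability one to the unique next letter.

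3. *Contigs.* Mark position $0$ and every position where a word of $F=F_J$ ends. A *contig* consists of the letters after one marked position, up to and including the next. One contig starts after $\#$. For each $z\in F$ and $b\in\mathcal A(z)$, one starts after $z$ with the known letter $b$. Spell each contig by asking for its letters with probabilities $P_J$. Stop when the last letter is $\#$ or the current context is in $F$.

4. *Pairings.* Form the graph $\Gamma$ with node set $F\cup\{\#\}$ and one edge per contig. Each $z\in F$ has two incoming and two outgoing edges, and it remains to pair them. The *history* of an edge with tail $z'$ and letters $u$ is the word $z'u$. Let $X_z$ be the longest common suffix of the histories of the two edges entering $z$. Process $F$ in order of increasing $|X_z|$.
   - If a read contains $aX_zb$ for letters $a,b$, pair the incoming edge whose history ends in $aX_z$ with the outgoing edge that starts with $b$.
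   - Otherwise ask for the pairing. Give each answer a probability proportional to the number of Eulerian cycles of $\Gamma$ that agree with it and with all earlier pairings.

The guarantee involves two more statistics of the genome. Put

$$
h(x)=\sum_{b\in\mathcal A(x)}m(xb)\log\frac{m(x)}{m(xb)},\qquad 
E_k=\sum_{|x|=k-1,\;m(x)\ge3}h(x)\quad(k\ge1),
$$

and $E_0=G\log5$. Thus $E_k$ is the part of the empirical entropy that comes from words with at least three copies. It is nonincreasing in $k$, by concavity of entropy.

**Definition 2.** Regard each distinct $k$-mer as one edge of $B_k(\mathbf s)$. A directed cycle is an *isolated tandem array* if exactly one other edge has its tail on the cycle, that edge has multiplicity one, and its tail $v$ has $m(v)\ge3$. Let $\tau_k$ be the sum of $\log m(v)$ over these cycles, and let $\tau_0=0$.

Such an array is a perfectly periodic stretch whose $(k-1)$-mers occur nowhere else. Note that $\tau_k\le G$.

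**Theorem 2.** *For Algorithm 1, $Q(\mathbf x\mid\mathcal R)$ can be evaluated with a number of arithmetic operations polynomial in $G$ and the total read length. For every genome and all rates, with $p_{-1}=0$,*

$$
d(\mathbf s)\;\le\;\sum_{k=0}^L(p_k-p_{k-1})D_k\;+\;C\max_{0\le k\le L}p_k^{1/25}E_k , \tag{3}
$$

*and*

$$
d(\mathbf s)\;\le\;C\max_{0\le k\le L}p_k^{1/25}\,(D_k+\tau_k). \tag{4}
$$

In (3), double repeats enter only through the first sum, where no constant is lost. In the fixed-length model, the right-hand side of (3) is nonincreasing in both $N$ and $L$. So the number of reads required for a given distortion has no peaks at the lengths of triple repeats. For logarithmic loss, this answers the question raised in [1].

The tandem term cannot simply be deleted. Take $N=G$, $L=\lceil\sqrt G\rceil$ and $\mathbf s_i=\#\mathsf A^i\mathsf C^{G-1-i}$. Then $D_k=0$ for $k\ge2$, so $\max_kp_k^{1/25}D_k\to0$ as $G\to\infty$. For $i=\lfloor G/2\rfloor$, the read distributions of $\mathbf s_i$ and $\mathbf s_{i+1}$ differ only in two Poisson means of order $G$, each by one. Every assembler therefore has distortion at least $1-o(1)$ on one of them. We do not claim that $\tau_k$ is the exact price of tandem arrays.

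## V. The Rate-Distortion Tradeoff

We first make (1) precise. In the fixed-length model, for $D>0$ with $D\ge D_L$, define

$$
\rho_{\mathbf s}(D)=\max_{0\le k<L}\frac{\ln^+(D_k/D)}{L-k},
$$

and let $k^*$ attain the maximum. On a plot of $\ln D_k$ against $k$, this is the least rate of descent of a line that ends at $(L,\ln D)$ and stays above the curve.

**Corollary 1.**

1. *An assembler with distortion at most $D$ on all of $\mathcal T_{k^*}(\mathbf s)$ needs $N/G\ge\rho_{\mathbf s}(D)/4$.*
2. *If $\tau_k\le D_k+D$ for all $k\le L$ and $N/G\ge25\rho_{\mathbf s}(D)$, then Algorithm 1 has $d(\mathbf s)\le CD$.*
3. *Choosing the most probable answer to each question of Algorithm 1 reconstructs $\mathbf s$ exactly with probability at least $1-d(\mathbf s)$.*

*Proof.* The first two parts rearrange Theorem 1 and (4). By Markov's inequality, $Q(\mathbf s\mid\mathcal R)>1/2$ with probability at least $1-d(\mathbf s)$. In that event, every true answer has probability above $1/2$. ∎

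Next, let the genome $\mathbf S$ be random. The least possible average distortion is then $H(\mathbf S\mid\mathcal R)$. Call $\mathbf S$ *$K$-exchangeable* if the probability of a genome depends only on its $K$-mer composition. This includes every Markov chain of order $K-1$, and the uniform law on $\mathcal T_K(\mathbf s)$ for any real genome $\mathbf s$. Since $K$ may be comparable to $L$, such models allow long repeats.

**Corollary 2.** *Let $\mathbf S$ be $K$-exchangeable with $1\le K\le L$, and put $\Phi=\max_{K\le k\le L}p_k^4\,\mathbb E D_k(\mathbf S)$. Then $H(\mathbf S\mid\mathcal R)\ge\Phi$. With $125$ times as many reads, Algorithm 1 achieves*

$$
\mathbb E\,d(\mathbf S)\le C\Big(\Phi+Ge^{-5\mu_K}+\mathbb E\max_{K\le k\le L}p_k^5\,\tau_k(\mathbf S)\Big),
$$

*where $p_k$ and $\mu_K$ refer to the original rates.*

The algorithm knows neither $K$ nor the law of $\mathbf S$, and the constants depend on neither. The middle term is at most $G^{-4}$ once $\mu_K\ge\ln G$.

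*Proof.* For $k\ge K$, the genome is uniform on its class given $\mathcal C_k(\mathbf S)$. Theorem 1 gives

$$
H(\mathbf S\mid\mathcal R)\ge H(\mathbf S\mid\mathcal R,\mathcal C_k(\mathbf S))\ge p_k^4\,\mathbb ED_k .
$$

With the larger rates, (4) gives $d(\mathbf S)\le C\max_kp_k^5(D_k+\tau_k)$. The terms with $k<K$ are at most $3Ge^{-5\mu_K}$. Group the other values of $k$ by $i=\lfloor\mu_{k+1}\rfloor$, and let $k(i)$ be the least member of group $i$. Since $D_k$ is nonincreasing,

$$
\mathbb E\max_{K\le k\le L}p_k^5D_k\le\sum_ie^{-5i}\,\mathbb ED_{k(i)}\le\sum_{i\ge0}e^{-5i}e^{4(i+1)}\Phi\le C\Phi. \qquad∎
$$

## VI. Proofs of Main Results

A *tour* of a directed multigraph is an Eulerian cycle in which parallel edges are distinguished. We identify it with the cyclic permutation $\sigma$ that sends each edge to its successor.

### A. Theorem 1

The proof uses the following lemma.

**Lemma 1.** *Let $\sigma$ be a uniform tour of an Eulerian directed multigraph. Let $e,f,f'$ be edges such that $\sigma(e)=f$ and $\sigma(e)=f'$ both have positive probability. The two conditional laws can be coupled so that at most four edges have different successors in the two tours.*

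We also use the fact that a channel contracts relative entropy at least as strongly as it contracts total variation [12]. In the form we need, if any two conditional laws of $Y$ given $X$ are within total variation distance $1-q$, then $I(X;Y)\le(1-q)H(X)$. Equivalently,

$$
H(X\mid Y)\ge q\,H(X). \tag{5}
$$

*Proof of Theorem 1.* The first inequality is Gibbs' inequality. For $k=0$, reveal the positions of the reads. Each base is uncovered with probability $p_0$, so $H(\mathbf S\mid\mathcal R)\ge p_0D_0$.

Let $k\ge1$, and let $e_0$ be the unique edge of $B_k(\mathbf s)$ whose $k$-mer ends in $\#$. Draw a uniform tour $\sigma$, put $e_t=\sigma^t(e_0)$, and let $\mathbf S[t]$ be the last letter of $e_t$. Each member of $\mathcal T_k(\mathbf s)$ arises from the same number of tours, so $\mathbf S$ is uniform.

Fix $1\le t\le G-1$, a possible value of $\mathbf S[1:t-1]$, and two possible next letters $b\neq b'$. Fix a trail $e_0,\dots,e_{t-1}$ that spells this prefix, and unused edges $f,f'$ that continue it with $b,b'$. Permuting parallel copies preserves $\mathbf S$ and the law of $\sigma$. Hence the law of $\mathbf S$ given the prefix and $b$ equals its law given the trail and $\sigma(e_{t-1})=f$. The same holds for $b'$ and $f'$.

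Replace the trail by a single edge and apply Lemma 1. This gives coupled tours $\sigma,\sigma'$ with these two conditional laws, and they differ at no more than four edges.

Now couple the reads. For each edge $g$ and length $\ell$, draw one independent $\mathrm{Poisson}(\lambda_\ell)$ variable. In both genomes, let it be the number of length-$\ell$ reads that start where the $k$-mer $g$ starts. If $\ell\le k$, such a read is determined by $g$. Otherwise it is determined by $g$ and the successors of the $\ell-k$ edges $g,\sigma(g),\dots,\sigma^{\ell-k-1}(g)$.

Given the tours, the number of reads that use the successor of a specified edge under $\sigma$ is Poisson with mean $\sum_\ell\lambda_\ell(\ell-k)^+=\mu_{k+1}$. So, with probability at least $e^{-4\mu_{k+1}}=p_k^4$, no read uses a successor on which the tours disagree. The two read sets are then equal.

Applying (5) conditionally on each prefix gives

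$$
H(\mathbf S[t]\mid\mathbf S[1:t-1],\mathcal R)\ge p_k^4\,H(\mathbf S[t]\mid\mathbf S[1:t-1]).
$$

Summing over $t$ proves the theorem. ∎

*Proof of Lemma 1.* Assume $f\ne f'$, and let $v$ be the head of $e$. We proceed in three steps.

*Isolating the choice.* Add a node $v_0$ and an edge from $v$ to $v_0$. Move the head of $e$ and the tails of $f,f'$ to $v_0$. Tours of the new graph correspond bijectively to the original tours with $\sigma(e)\in\{f,f'\}$. The node $v_0$ is a *switch*, meaning that it has in-degree and out-degree two. Its two settings correspond to the two events in the lemma.

*Reducing to switches.* A uniform tour is obtained by choosing, independently at each node, a uniform bijection from incoming to outgoing edges, and conditioning on getting a single cycle.

A uniform bijection on $d$ wires can be produced exactly by an acyclic network of independent biased switches (see [13]). First apply such a network to wires $1,\dots,d-1$. Then, for $i=d-1,\dots,1$, exchange wires $i$ and $i+1$ with probability $i/(i+1)$. Input $d$ ends on a uniform wire. Given these last switches, the other inputs are uniformly arranged on the remaining wires.

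Replace each node other than $v_0$ by such a network, and suppress nodes of degree one. Number the switches $0,\dots,n$, with $v_0$ numbered $0$. Changing one switch exchanges the successors of two original edges. It therefore suffices to couple the two conditional laws so that they differ at switch $0$ and at exactly one other switch.

Fix a reference tour, and describe a setting by the set $X$ of switches at which it differs from the reference. The theorems of Cohn–Lempel and Bouchet [14], [15] (see [9, Theorem 6]) give a real skew-symmetric matrix $M$ whose principal minor $\det M[X]$ equals $1$ if $X$ gives a tour and $0$ otherwise. Multiply row $i$ and column $i$ by the square root of the odds that switch $i$ differs from its reference setting. For the rescaled matrix, the law of $X$ given a single cycle is proportional to $\det M[X]=(\operatorname{Pf}M[X])^2$.

*Coupling the switches.* What remains is the covering property proved by Anari [9, Theorem 29]. We include a short proof.

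Work in the exterior algebra on $\theta_1,\dots,\theta_n$, with the monomials $\theta_Y$ as an orthonormal basis. Let $M'$ be $M$ without row and column $0$, and put

$$
\psi_0=\exp\Big(\sum_{1\le i<j}M_{ij}\,\theta_i\wedge\theta_j\Big),\qquad a=\sum_{j\ge1}M_{0j}\theta_j,\qquad\psi_1=a\wedge\psi_0 .
$$

The coefficients of $\theta_Y$ in $\psi_0$ and $\psi_1$ are $\operatorname{Pf}M[Y]$ and $\operatorname{Pf}M[Y\cup\{0\}]$. Their normalized squares are therefore the two conditional laws $\nu_0,\nu_1$ of $X\setminus\{0\}$.

For $u\in\mathbb R^n$, let $\iota_u$ be the adjoint of exterior multiplication by $u$, and let $\gamma_u=u\wedge{}+\iota_u$. This operator is symmetric and satisfies $\gamma_u^2=\|u\|^2I$. Its nonzero entries connect only sets that differ in one element. Since $\iota_u$ is an antiderivation,

$$
\gamma_u\psi_0=\big((I+M'^{\top})u\big)\wedge\psi_0 .
$$

The matrix $I+M'^\top$ is invertible because $M'$ is skew-symmetric. We can thus choose $u$ with $\gamma_u\psi_0=\psi_1$. As $\psi_1\ne0$, we have $u\ne0$, and $\gamma_u/\|u\|$ is orthogonal.

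Let $\mathcal Y$ be a family of sets, and let $\mathcal N$ be the family of sets that differ in one element from a member of $\mathcal Y$. Writing $\Pi$ for coordinate projections, we get

$$
\|\Pi_{\mathcal Y}\psi_1\|=\|\Pi_{\mathcal Y}\gamma_u\Pi_{\mathcal N}\psi_0\|\le\|u\|\,\|\Pi_{\mathcal N}\psi_0\|,\qquad\|\psi_1\|=\|u\|\,\|\psi_0\|.
$$

Hence $\nu_1(\mathcal Y)\le\nu_0(\mathcal N)$ for every $\mathcal Y$. The weighted form of Hall's theorem now gives a coupling in which the two sets differ in exactly one element. ∎

### B. Theorem 2

Call $\log(1/q)$ the *cost* of an answer that was given probability $q$. Then $d(\mathbf s)$ is the expected total cost. The proof has three parts:

- We bound the cost of Steps 1–3 in terms of $E_k$.
- We bound the cost of Step 4 in terms of $D_k$, which gives (3).
- We deduce (4) from the following lemma, which is proved in Section VI-C.

**Lemma 2.** *For every genome and every $0\le k\le G$, we have $E_k\le134\,D_k+2\tau_k$.*

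The contexts and the sets $F_j$ do not depend on which reads were sampled. We first record their properties.

**Claim 1.**

(a) *We have $c_j(t+1)=c_j(c_j(t)\,\mathbf s[t+1])$. A round-$j$ context $x$ is the context at all $m(x)$ positions where it ends.*

(b) *For $j\ge1$, a branching round-$j$ context $x\notin F_{j-1}$ has length $k_j-1$, and contains neither $\#$ nor a word of $F_{j-1}$.*

(c) *Every word of $F_i$ is a context in every round $j\ge i$.*

(d) *For $j\ge1$, we have $c_{j-1}(t)=c_{j-1}(c_j(t))$. If $c_j(t)\notin F_{j-1}$, then $c_{j-1}(t)\notin F_{j-1}$.*

*Proof.* (a) A word that contains a terminal word is terminal. Also, whether a word is terminal with no terminal proper suffix does not depend on where it occurs.

(b) A word that contains $\#$, or contains $zb$ with $z$ a fork, occurs at most once and is not branching. If $z\in F_{j-1}$ is a suffix of $x$, then $x=z$ by minimality. So $x$ is terminal only because of its length, and minimality gives $|x|=k_j-1$.

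(c) We may assume that $z$ was added in round $i$. By (b), it has length $k_i-1$ and contains neither $\#$ nor an earlier fork. Forks added in round $i$ or later are at least as long as $z$. So in every round $j\ge i$, the word $z$ is terminal and its proper suffixes are not.

(d) By (b), every $j$-terminal word is $(j-1)$-terminal. This gives the first statement. The second follows from (c) and (a). ∎

Part (a) shows that Step 1 visits exactly the round-$j$ contexts. Part (d) shows that the predictor it uses has been defined.

For a round-$j$ context $y\notin F_j$ and $b\in\mathcal A(y)$, put $w_j(y,b)=4\log(m(y)/m(yb))$ if $j\ge1$, and $w_0(y,b)=4\log5$.

**Claim 2.** *For every read set, $\log(1/P_j(b\mid y))\le w_j(y,b)$. Moreover,*

$$
\sum_{t:\;c_j(t)\notin F_j}w_j(c_j(t),\mathbf s[t+1])\le4E_{k_j}. \tag{6}
$$

*Proof.* Both statements are clear for $j=0$, and the first is clear when $y$ is not branching. Otherwise the estimates are good, so Bernoulli's inequality gives

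$$
\frac1{P_j(b\mid y)}\le1+4\,\frac{m(y)-m(yb)}{m(yb)}\le\Big(\frac{m(y)}{m(yb)}\Big)^4 .
$$

By Claim 1(a), the sum in (6) equals $4\sum h(y)$ over the contexts $y\notin F_j$. A nonzero term comes from a branching word that is not a fork. Such a word has $m(y)\ge3$, and it has length $k_j-1$ by Claim 1(b). ∎

**Steps 1–3.** Fix a round $j\ge1$, and put $\mu=\mu_{k_j}\ge1$. For a round-$j$ context $x\notin F_{j-1}$, define the deterministic quantity

$$
W(x)=\sum_{b\in\mathcal A(x)}m(xb)\,w_{j-1}(c_{j-1}(x),b).
$$

By Claim 1 and (6), $\sum_xW(x)\le4E_{k_{j-1}}$. Gibbs' inequality and Claim 2 give $W(x)\ge h(x)$. Also, $2^{h(x)}$ is at least the multinomial coefficient of the counts $m(xb)$. Therefore

$$
W(x)\ge h(x)\ge\log m(x)\ge1\qquad\text{if $x$ is branching.} \tag{7}
$$

Consider Step 1 at $x$, and fix any $b_0\in\mathcal A(x)$. The answers "no" concern letters outside $\mathcal A(x)$. Since $-\log(1-u)\le2u$ for $0\le u\le1/2$, together they cost at most

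$$
2e^{-\mu}(1-P(b_0))\le2e^{-\mu}\log\frac1{P(b_0)}\le2e^{-\mu}W(x).
$$

A letter $b\in\mathcal A(x)$ costs something only if $xb$ is in no read. Since $|xb|\le k_j$, this has probability at most $e^{-\mu}$. The cost is then at most $w_{j-1}(c_{j-1}(x),b)$, plus $\mu\log e$ if $b$ is obtained from an answer "yes". Such an answer occurs only when another letter has already been accepted, so $x$ is then branching. By (7), the expected cost of Step 1 at $x$ is at most $C(1+\mu)e^{-\mu}W(x)$.

In Step 2 we have $|xb|=k_j$. Thus $\bar Z=Z/m(xb)$ is an average of $\mathrm{Poisson}(\mu)$ variables, one for each occurrence of $xb$. They may be dependent, but convexity gives $\mathbb Ee^{u\bar Z}\le\exp(\mu(e^u-1))$ for all real $u$. So the Poisson Chernoff bounds apply to $\bar Z$. Their exponent $a\ln a-a+1$ exceeds $1/21$ at both $a=\sqrt2$ and $a=1/\sqrt2$. Hence

$$
\Pr\big(\bar Z/\mu\notin(1/\sqrt2,\sqrt2)\big)\le2e^{-\mu/21}.
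$$

When $\bar Z/\mu$ lies in this interval, the guess is good. The expected cost for $xb$ is therefore at most

$$
e^{-\mu/21}+2e^{-\mu/21}\big(\log(2e^{\mu/21})+\log m(x)+2\big).
$$

There are at most five letters $b$. By (7), Step 2 at $x$ has expected cost at most $C(1+\mu)e^{-\mu/21}W(x)$.

Summing over $x$ and using (2), round $j$ has expected cost at most

$$
Ce^{-\mu/22}E_{k_{j-1}}\le C\,p_{k_{j-1}}^{1/22}E_{k_{j-1}} .
$$

In Step 3, Claim 1 shows that a word of $F$ ends at $t$ exactly when $c_J(t)\in F$. So the contigs are spelled correctly, and each question concerns a different position with $c_J(t)\notin F$. By Claim 2, this step costs at most $4E_{k_J}\le Cp_{k_J}^{1/22}E_{k_J}$.

By (2), the numbers $p_{k_j}\le1$ grow geometrically. Steps 1–3 therefore have expected cost at most

$$
C\sum_{j=0}^Jp_{k_j}^{1/22}E_{k_j}\le C\Big(\max_kp_k^{1/25}E_k\Big)\sum_{j=0}^Jp_{k_j}^{1/22-1/25}\le C\max_kp_k^{1/25}E_k . \tag{8}
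$$

**Step 4.** The genome is a tour of $\Gamma$. Distinct tours spell distinct genomes, because the two edges that leave a fork begin with different letters.

Every history contains $\#$ or a fork followed by a letter, so it occurs only once in $\mathbf s$. Neither of the two histories entering $z$ is therefore a suffix of the other. It follows that $X_z$ is the longest word that ends at both positions where $z$ ends. It has $z$ as a suffix and occurs exactly twice, and its two copies are preceded by different letters in the two histories.

Thus a read containing $aX_zb$ gives the correct pairing. A question is asked at $z$ with probability at most $p_{\kappa(z)}$, where $\kappa(z)=|X_z|+1$.

Let $z_1,\dots,z_r$ be the forks in the order processed. Let $n_i$ count the tours of $\Gamma$ that agree with $\mathbf s$ at $z_1,\dots,z_i$. These numbers are deterministic, and $n_r=1$. A question at $z_i$ costs $\log(n_{i-1}/n_i)$.

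**Claim 3.** *For every $0\le k\le L$, we have $\sum_{i:\,\kappa(z_i)\ge k}\log(n_{i-1}/n_i)\le D_k$.*

*Proof.* The sum telescopes to the logarithm of the number of tours that agree with $\mathbf s$ at every $z$ with $\kappa(z)<k$. These tours spell distinct genomes, which settles $k=0$.

For $k\ge1$, such a tour lists the positions of $\mathbf s$ in a cyclic order. Each position $t$ is followed by some $t'+1$, where the same $(k-1)$-mer ends at $t$ and at $t'$. Identify each position with the $k$-mer that ends there. The order is then a tour of $B_k(\mathbf s)$, so it spells a member of $\mathcal T_k(\mathbf s)$. ∎

By Claim 3, the expected cost of Step 4 is at most

$$
\sum_ip_{\kappa(z_i)}\log\frac{n_{i-1}}{n_i}=\sum_{k=0}^L(p_k-p_{k-1})\sum_{i:\,\kappa(z_i)\ge k}\log\frac{n_{i-1}}{n_i}\le\sum_{k=0}^L(p_k-p_{k-1})D_k .
$$

Together with (8), this proves (3). Since $p_k-p_{k-1}\le2\sqrt{p_k}\,(\sqrt{p_k}-\sqrt{p_{k-1}})$, the last sum is at most $2\max_k\sqrt{p_k}\,D_k$. Lemma 2 now gives (4).

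For the running time, there are at most $L$ rounds, each with at most $G$ contexts. Step 3 asks at most $G$ questions. In Step 4, we count tours with prescribed pairings by joining the paired edges. The count is zero if the result is disconnected. Otherwise the BEST theorem [16] and the matrix-tree theorem express it as a determinant. ∎

### C. Empirical Entropy and the BEST Theorem

It remains to prove Lemma 2. For $k=0$, we have $E_0=G\log5\le2D_0$. Let $k\ge1$. Regard each distinct $k$-mer as one edge with a multiplicity. Subdivide the edge whose $k$-mer ends in $\#$ by a new node $o$, and start all tours at $o$.

An *arborescence* chooses an outgoing edge $T(v)$ at each $v\ne o$ so that the chosen edges lead from every node to $o$. We use two classical facts.

- **The BEST construction [16].** Fix an arborescence. At each $v\neq o$, order the outgoing edges, with multiplicity, so that a copy of $T(v)$ comes last. The walk from $o$ that follows these orders is a tour.
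- **Edmonds' theorem [17].** Give the edges nonnegative costs $\beta_e$. Suppose that $\xi\ge0$ has total at least one on the edges leaving each nonempty node set that omits $o$. Then some arborescence has cost at most $\sum_e\beta_e\xi_e$.

Let $\Omega_T(v)$ count the distinct orderings of the $m(v)-1$ outgoing letters at $v$ that remain when one copy of $T(v)$ is removed. Different orderings give different genomes, so

$$
D_k\ge\sum_{v\ne o}\log\Omega_T(v)\qquad\text{for every arborescence }T. \tag{9}
$$

Call a node *heavy* if it is branching and $m(v)\ge3$. Then $E_k$ is the sum of $h(v)$ over the heavy nodes. A heavy node is *lopsided* if it has exactly two outgoing edges: a *thick* one of multiplicity $m(v)-1$ and a *thin* one of multiplicity one.

Let $v$ be heavy, and put $d=m(v)$. Unless $v$ is lopsided and $T(v)$ is thin, the remaining letters are not all equal, so $\Omega_T(v)\ge d-1$. The multinomial coefficient of all $d$ letters is at most $d\,\Omega_T(v)$. By the standard bound on type classes [18, Theorem 11.1.3], it is at least $2^{h(v)}(d+1)^{-5}$. Since $d+1\le(d-1)^2$, outside the exceptional case we obtain

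$$
h(v)\le\log\Omega_T(v)+6\log(d+1)\le13\log\Omega_T(v). \tag{10}
$$

Call a lopsided node $v$ a *gate* if every walk from $v$ to $o$ uses its thin edge.

**Claim 4.** *The sum of $h(v)$ over the heavy nodes that are not gates is at most $26D_k$.*

*Proof.* For the thin edge $e$ of each lopsided node $v$ that is not a gate, put $\beta_e=h(v)$ and $\xi_e=1/2$. For all other edges, put $\beta_e=0$ and $\xi_e=1$.

Every nonempty node set that omits $o$ has an edge leaving it. If it has only one, and that edge is thin, then its tail is a gate. So $\xi$ satisfies Edmonds' condition.

Some arborescence therefore has cost at most half the sum in the claim. For this arborescence, (10) applies to nodes that carry at least half of that sum. Now use (9). ∎

We now treat the gates. For a gate $v$, let $U_v$ be the set of nodes from which every walk to $o$ uses the thin edge of $v$. Then $v\in U_v$ and $o\notin U_v$, and the thin edge is the only edge that leaves $U_v$. Since the graph is Eulerian, the total multiplicity entering $U_v$ is also one. This has two consequences.

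(i) No edge of multiplicity at least two enters or leaves $U_v$.

(ii) If $w\in U_v$ and $w\ne v$, then the last visit of $\mathbf s$ to $w$ precedes its last visit to $v$. In particular, distinct gates cannot satisfy both $w\in U_v$ and $v\in U_w$.

Starting from a gate $v$, take the thick edge and continue through non-branching nodes until a branching node $\varphi(v)$ is reached. Every edge on this path has multiplicity at least $m(v)-1\ge2$, so the path avoids $o$. The path is finite because the graph is strongly connected. By (i), for all gates $v,w$,

$$
v\in U_w\iff\varphi(v)\in U_w. \tag{11}
$$

If $\varphi(v)=\varphi(w)$, or if $\varphi(v)=w$, then (11) gives both $v\in U_w$ and $w\in U_v$. By (ii), $v=w$. Thus $\varphi$ is injective, and $\varphi(v)$ is a gate only when $\varphi(v)=v$.

Every gate satisfies $h(v)\le\log m(v)+\log e\le2\log m(v)$. We distinguish three cases.

**Case 1: $\varphi(v)=v$.** The path is an isolated tandem array. These gates contribute at most $2\tau_k$ to $E_k$.

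**Case 2: $\varphi(v)\ne v$ and $m(\varphi(v))\ge3$.** Here $\varphi(v)$ is heavy and is not a gate. Also,

$$
h(v)\le2\log\big(m(\varphi(v))+1\big)\le4\log m(\varphi(v))\le4h(\varphi(v)).
$$

By injectivity and Claim 4, these gates contribute at most $104D_k$.

**Case 3: $m(\varphi(v))=2$.** Here $m(v)=3$ and $h(v)<4$. Let $n$ be the number of such gates. We show that $n\le D_k$.

Every tour visits $v$ three times and takes the thin edge on its last visit. The two closed walks between consecutive visits stay in $U_v$. Each passes once through $\varphi(v)$, and they leave it by different letters. Exchanging these two walks gives another tour, in which the two letters at $\varphi(v)$ are used in the opposite order.

The exchange does not alter the order of exits at any node outside $U_v$. By (11), it can affect the order at $\varphi(w)$ only if $w\in U_v$. Process the $n$ gates in decreasing order of their last visits in $\mathbf s$. By (ii), an exchange never disturbs a gate that has already been processed.

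We can therefore obtain all $2^n$ combinations of orders at the nodes $\varphi(v)$. These belong to distinct members of $\mathcal T_k(\mathbf s)$, so $n\le D_k$. The gates in this case contribute at most $4D_k$.

Adding the three cases to Claim 4 gives $E_k\le(26+104+4)D_k+2\tau_k$, which proves Lemma 2. ∎
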